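# Almost sure superlinear convergence of a randomly relaxed adaptive step-size for smooth strongly convex and affine split equilibrium problems in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suleiman et al. (J. Inequal. Appl. 2021:136, 2021) solve split equilibrium problems with the self-adaptive step-size $\sigma_nF/\|G\|^2$ and report that it outperforms a fixed step-size. We ask how much a step-size of this form can gain. We construct one random sequence $\{\sigma_n\}$, independent of the problem and of its dimension, which tends to $2$ and equals $2$ outside a set of density zero. With this sequence, the gradient method converges R-superlinearly with probability one, from any given starting point, for every strongly convex function on a Euclidean space whose gradient is Lipschitz and whose Hessian is Hölder continuous near the minimizer. This holds for the self-adaptive (Polyak) step-size, which uses the optimal value, and for the exact line search multiplied by $\sigma_n/2$. Consistent linear equations of finite rank and solvable finite-dimensional affine split equilibrium problems are also covered. Neither the unrelaxed step-size nor any predetermined step-sizes have this property. The result is asymptotic and gives no iteration bound.

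**MSC:** 65K10; 65F10; 90C25; 47J25

**Keywords:** Self-adaptive step-sizes; Steepest descent; Superlinear convergence; Random relaxation; Split equilibrium problems

## 1 Introduction

Let $C\subset \mathrm H_1$ and $Q\subset \mathrm H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:\mathrm H_1\to\mathrm H_2$ be bounded and linear. For bifunctions $f$ on $C$ and $g$ on $Q$, the *split equilibrium problem* (SEP) [10] asks for

$$x^*\in C\ \text{ with }\ Ax^*\in Q,\qquad f(x^*,y)\ge0\quad\forall y\in C,\qquad g(Ax^*,z)\ge 0\quad\forall z\in Q. \tag{1}$$

The case $f=g=0$ is the split feasibility problem [5].

The first algorithms of CQ type for these problems required $\|A\|$. López et al. [12] removed this requirement with a step-size of Polyak's type [14], and Suleiman et al. [18] carried that step-size over to (1). When $f=g=0$, $C=\mathrm H_1$ and the anchor term is dropped, their method reads

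$$x_{n+1}=x_n-\sigma_n\frac{F(x_n)}{\|\nabla F(x_n)\|^2}\nabla F(x_n),\qquad F(x)=\tfrac12\operatorname{dist}^2(Ax,Q). \tag{2}$$

The relaxation parameters $\sigma_n$ are chosen in advance, in $(0,4)$ in [12] and in $(0,2)$ in [18]. The experiments in [18] use a sequence tending to $2$.

How fast (2) can be is not obvious even for a quadratic $F$ with condition number $\kappa$. For $\sigma_n\equiv2$ the method is, after a change of variables, steepest descent with exact line search. Akaike [1] and Forsythe [8] showed that it zigzags and converges only linearly; see also [15]. He et al. [9] gave two-dimensional examples with the factor $(\kappa-1)/(\kappa+1)$ for each constant $\sigma\in(0,4)$. Raydan and Svaiter [17] observed that random relaxation speeds up steepest descent considerably. Step-sizes based on the arcsine law approach the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, using known or estimated spectral bounds [2, 11, 16]. These are still linear rates.

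Gradient methods known to be faster than linear carry information from one iteration to the next. On two-dimensional quadratics, the Barzilai–Borwein method is R-superlinear [3] and Yuan's method terminates [19]. Dai and Fletcher [6] gave evidence that methods of the Barzilai–Borwein type lose superlinear convergence above a dimension that depends on the method. Fletcher's method [7] recovers the eigenvalues when the number of stored gradients matches the dimension.

Iteration (2) stores nothing except $x_n$, and its parameters do not see the problem. Can it nevertheless converge superlinearly in every dimension?

We prove that it can (Theorem 3.6). A single random sequence $\sigma_n\to2$, equal to $2$ at all but a vanishing fraction of the indices, gives almost sure R-superlinear convergence for each finite-dimensional strongly convex problem that satisfies the smoothness conditions of Assumption A below. The same sequence works for steepest descent with exact line search. To our knowledge, this is the first superlinear convergence theorem in arbitrary dimension for either method with a problem-independent relaxation.

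The proof uses the zigzag as a memory. While the error lies close to the plane of the two extreme eigenvectors, unrelaxed steps preserve one number, the reciprocal of every second step-size. Small relaxations can multiply this number by a constant and truncate it. We use these two operations to scan for an unknown interior eigenvalue. Wrong candidates are erased by an instability of the zigzag, and a correct candidate survives. Unrelaxed steps then damp the corresponding component at an arbitrarily high rate, and induction on the number of eigenvalues completes the argument.

## 2 Preliminaries

A sequence converges *R-superlinearly* to $x^*$ if $\|x_n-x^*\|^{1/n}\to0$. We consider functions $F$ on a finite-dimensional Euclidean space under the following conditions.

**Assumption A**

(A1) $F$ is $m_0$-strongly convex and $\nabla F$ is $L_0$-Lipschitz. The minimizer is denoted by $x^*$.

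(A2) $\nabla F(x)=H(x-x^*)+O(\|x-x^*\|^{1+\alpha})$ as $x\to x^*$, for some symmetric positive definite $H$ and some $\alpha\in(0,1]$.

Given (A1), condition (A2) holds if the Hessian is Hölder continuous near $x^*$.

Most of the work concerns a diagonal model. Let $\mathcal L_d$ be the set of spectra $\Lambda=(\lambda_1,\dots,\lambda_d)$ with $0<\lambda_1<\dots<\lambda_d$. For $H=\operatorname{diag}\Lambda$ and $|e|\le\frac12$, put $T_e0=0$ and

$$T_ey=y-\frac{\langle Hy,y\rangle}{(1+e)\|Hy\|^2}Hy\qquad(y\neq0).$$

This is the step (2) for $F(y)=\frac12\langle Hy,y\rangle$ with $\sigma=2/(1+e)$. Expanding the square gives

$$\|T_ey\|^2=\|y\|^2-\frac{1+2e}{(1+e)^2}\,\frac{\langle Hy,y\rangle^2}{\|Hy\|^2}\le\|y\|^2. \tag{3}$$

The map $T_e$ is homogeneous of degree one and smooth away from $0$. It is therefore Lipschitz, uniformly in $e$ and on compact sets of spectra.

Following Akaike [1], we attach to $y\ne0$ the weights, mean and variance

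$$w_i=\frac{\lambda_iy_i^2}{\langle Hy,y\rangle},\qquad a=\sum_iw_i\lambda_i,\qquad V=\sum_iw_i(\lambda_i-a)^2 .$$

With $\beta=(1+e)a$, the step $y'=T_ey$ multiplies $y_i$ by $1-\lambda_i/\beta$. Hence, if $V>0$,

$$w_i'=\frac{(\lambda_i-\beta)^2}{V+e^2a^2}\,w_i,\qquad \frac{\langle Hy',y'\rangle}{\langle Hy,y\rangle}=\frac{V+e^2a^2}{\beta^2}. \tag{4}$$

For $d\ge2$ we write

$$m=\lambda_1,\quad L=\lambda_d,\quad v(u)=(u-m)(L-u),\quad v_i=v(\lambda_i),\quad I=\sum_{1<i<d}w_i .$$

**Definition 2.1** A *word* is a finite sequence $\mathbf e=(e_1,\dots,e_\ell)$ of *letters* in $[-\frac12,\frac12]$. It acts by $T_{\mathbf e}=T_{e_\ell}\circ\dots\circ T_{e_1}$. Its *amplitude* is $\max_j|e_j|$. A *pause* is a word consisting of an even number of zeros. Random words always have bounded length, and the pieces of a concatenation are drawn independently.

The first lemma describes a pause. The monotonicity of the variance is due to Akaike [1]; see also [8, 15].

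**Lemma 2.2** *Let $d\ge2$, let $\mathcal K\subset\mathcal L_d$ be compact, and let $c>0$. There is a constant $B$ with the following property. Let $\Lambda\in\mathcal K$ and $w_1,w_d\ge c$. Denote by $w^{(j)},a_j,V_j,I_j$ the quantities after $2j$ zeros, and put $S_j=I_0+\dots+I_j$. Then, for all $j\ge0$:*

(a) *$w^{(j)}_1,w^{(j)}_d\ge1/B$, the variance never decreases, and $S_j\le B(V_{j+1}-V_0)$. In particular, $S_j$ is uniformly bounded.*

(b) *$|a_{j+1}-a_0|\le BS_j$.*

(c) *$w_i^{(j+1)}=\pi_{ij}^2w_i^{(j)}$, where $\pi_{ij}\ge0$ differs from $|1-v_i/v(a_0)|$ by at most $BS_j$.*

*Proof* Primes denote steps with $e=0$. Put $\varphi(\lambda)=(\lambda-a)(\lambda-a')-V$. By (4), $\varphi$ is orthogonal to $1$ and to $\lambda-a$ in $L^2(w)$. Therefore

$$VV'=\sum_iw_i(\varphi(\lambda_i)+V)^2=V^2+\|\varphi\|_w^2,\qquad w_i''=\frac{(\varphi(\lambda_i)+V)^2}{VV'}\,w_i. \tag{5}$$

So the variance never decreases, and it stays at least $V_0\ge c^2(L-m)^2$.

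Since $\varphi(a)<0$, the polynomial $\varphi$ has real zeros $\theta_-<\theta_+$. Orthogonality gives $\sum_iw_i(\lambda_i-\theta_\mp)^2(\lambda_i-\theta_\pm)=0$, so both zeros lie in $[m,L]$. Thus $\varphi(m),\varphi(L)\ge0$, and (5) yields $w_i''V''\ge w_iV$ for $i=1,d$. This bounds the extreme weights from below.

For $1<i<d$, the second divided difference of $\varphi$ at $m,\lambda_i,L$ equals $1$. Hence $|\varphi|$ is bounded below at one of these three points, and $\|\varphi\|_w^2\ge c'w_1w_dw_i$ with $c'>0$ depending only on $\mathcal K$. By (5), $I_j\le B(V_{j+1}-V_j)$. This proves (a).

Expanding $v$ about $a$ gives

$$\sum_iw_iv_i=v(a)-V,\qquad \sum_iw_iv_i(\lambda_i-a)=V(m+L-a-a'). \tag{6}$$

Both left sides are $O(I)$. Also $I'=O(I)$ by (4). Applying the second identity to two consecutive steps gives $a''-a=O(I)$, and (b) follows.

Finally, by (6),

$$\varphi(\lambda)+v(\lambda)=(m+L-a-a')(\lambda-a)+v(a)-V=O(I)\quad\text{on }[m,L].$$

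Since $\varphi$ has the least norm among monic quadratics, $\|\varphi\|_w^2\le\|v\|_w^2=O(I)$, so $V'=V+O(I)$. Now (5) gives $\pi_{ij}=|1-v_i/v(a_j)|+O(I_j)$. Part (c) follows from (b) and $v(a_j)\ge V_j\ge V_0$. □

We must prevent a weight from being annihilated by accident. Call a random word *safe* on a set of pairs $(\Lambda,w)$ if for every $\varepsilon>0$ there is $\eta>0$ such that, for each of these pairs, the output $w^+$ satisfies

$$\mathbb P(w_i^+\ge\eta w_i\text{ for all }i)\ge1-\varepsilon .$$

**Lemma 2.3** *Suppose that the variance stays positive along a deterministic word for all $(\Lambda,w)$ in a compact set. Add to its letters independent noises, uniform on $[-s,s]$. As $s\to0$, the output converges uniformly to the unperturbed output. For each small $s>0$ the perturbed word is safe on that set.*

*Proof* The first claim follows from the continuity of (4). Given the preceding letters, $\beta$ has density at most $1/(2sm)$, so $\mathbb P(|\beta-\lambda_i|\le t)\le t/(sm)$. The denominator $V+e^2a^2$ in (4) is bounded above. A union bound over the letters and over $i$ proves safety. □

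**Lemma 2.4** *Let $X_j,Z_j\in\{0,1\}$, where $X_j$ is $\mathcal F_j$-measurable and $Z_j$ is $\mathcal F_{j-1}$-measurable for a filtration $(\mathcal F_j)$. Suppose that $\mathbb P(X_j=1\mid\mathcal F_{j-1})\ge cZ_j$, where $c>0$. Then, with probability at least $1-16/(c^2n)$,*

$$\sum_{i\le j}X_i\ge c\sum_{i\le j}Z_i-\frac{cn}8\qquad\text{for all }j\le n .$$

*Proof* Apply Kolmogorov's maximal inequality to the martingale $\sum_{i\le j}(X_i-\mathbb E[X_i\mid\mathcal F_{i-1}])$, whose variance at time $n$ is at most $n/4$. □

## 3 Main results

We study the following method.

**Algorithm 3.1** (Gradient method with a relaxed adaptive step-size)

**Initialization:** Take a point $x_1$ and a sequence $\{\sigma_n\}\subset(0,4)$. Select rule (P) or rule (E).

**Iterative steps:** Given $x_n$, proceed as follows.

*Step 1:* Compute $G_n=\nabla F(x_n)$.

*Step 2:* Compute

$$\text{(P)}\quad\mu_n=\sigma_n\frac{F(x_n)-\min F}{\|G_n\|^2}\qquad\text{or}\qquad\text{(E)}\quad\mu_n=\frac{\sigma_n}2\operatorname*{argmin}_{t\ge0}F(x_n-tG_n).$$

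*Step 3:* Set $x_{n+1}=x_n-\mu_nG_n$.

**Stopping criterion:** If $G_n=0$, stop and regard all later iterates as equal to $x_n$.

The first lemma shows that small relaxations can multiply and truncate the mean $a$. Let $[u]$ denote the point of $[m,L]$ nearest to $u$. Note that the map $\psi$ below depends on $\Lambda$, whereas the word that implements it does not.

**Lemma 3.2** *Let $d\ge2$ and let $\mathcal K\subset\mathcal L_d$ be compact. Let $\psi$ be a finite composition of maps $u\mapsto[ru]$ with fixed factors $r>0$. For all $c,\zeta,\delta>0$ there are a random word of amplitude at most $\delta$ and constants $\iota_0,B_0>0$ such that*

$$|a^+-\psi(a)|\le\zeta,\qquad w_i^+\le B_0w_i\quad(1\le i\le d)$$

*hold surely whenever $\Lambda\in\mathcal K$, $w_1,w_d\ge c$ and $I\le\iota_0$. The word is safe on this set.*

*Proof* We first construct a deterministic word for states with $I=0$. Such a state is determined by its mean $u$. Its variance is $v(u)$, and its third central moment is $v(u)v'(u)$, where $v'(u)=m+L-2u$. By (4), the letter $e$ changes the mean to

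$$u+\frac{v(u)\,(v'(u)-2eu)}{v(u)+e^2u^2}.$$

For $e=0$ this is $m+L-u$. Hence the word $(e,0)$ acts by

$$u\mapsto(1+2e)u+\frac{e^2u^2(v'(u)-2eu)}{v(u)+e^2u^2}=(1+2e)u+e^2u^2\frac{v'(u)}{v(u)}+O(|e|^3), \tag{7}$$

uniformly where $v(u)$ is bounded below.

Consider one factor $r\ne1$, and put $b=\log r$. For $s>0$ and a large integer $n$, define $e=\sqrt{s/(2n)}$, and define $\tilde e$ by $(1+2e)(1+2\tilde e)=1+b/n$. Then $\tilde e=-e+O(1/n)$. By (7), the word $(e,0,\tilde e,0)$ acts by

$$u\mapsto u+\frac1n\Big(bu+su^2\frac{v'(u)}{v(u)}\Big)+O(n^{-3/2}).$$

Its $n$-fold repetition is a perturbed Euler scheme on the time interval $[0,1]$ for

$$\frac{d}{dt}\log u=b+s\,\frac{uv'(u)}{v(u)}. \tag{8}$$

The right side tends to $+\infty$ at $m$ and to $-\infty$ at $L$. So $v(u(t))$ stays bounded below, uniformly in $\Lambda$ and in the admissible initial values. As $n\to\infty$, the action of the repeated word therefore converges uniformly to the time-one map of (8), and its amplitude tends to $0$.

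Take $\epsilon>0$ so small that all admissible values of $\log u(0)$ lie in $J=[\log m+\epsilon,\log L-\epsilon]$. Choose $s$ so that the last term of (8) has modulus at most $\min\{\epsilon,|b|/2\}$ on $J$. Then $\log u$ moves with velocity within $\epsilon$ of $b$ until it reaches an end of $J$. Afterwards it stays between that end and the adjacent end of $[\log m,\log L]$. Consequently,

$$|\log u(1)-\log[ru(0)]|\le2\epsilon .$$

This handles one factor. For several factors, choose the words successively, each for the compact set of outputs of the preceding one. The errors are controlled because each map $u\mapsto[ru]$ is Lipschitz.

We obtain a word of amplitude at most $\delta/2$ and error at most $\zeta/2$, along which the variance is bounded below. By continuity, the variance remains bounded below and the error remains at most $\zeta$ when $I\le\iota_0$ and a small noise is added. Formula (4) then gives $B_0$, and Lemma 2.3 gives safety. □

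The use of a fast oscillation to create a restoring term, as in (8), is the averaging idea of vibrational control [13].

Now let $d\ge3$. For $h\in\mathbb N$, let $\mathcal L_d^h$ consist of the spectra contained in $[1/h,h]$ such that

- all gaps $\lambda_{i+1}-\lambda_i$ are at least $1/h$;
- any two of $v_1,\dots,v_d$ are either equal or at least $1/h$ apart.

These sets are compact, and their union is $\mathcal L_d$.

For $\Lambda\in\mathcal L_d^h$, put $v_*=\max_iv_i$. Let $\lambda_*$ be an eigenvalue attaining this maximum, and let $w_*$ be its weight. Let $M$ be the total weight of the indices with $v_i=v_*$. Since $v_1=0$, we have $v_*\ge1/h$. Define $u^\dagger\in(\frac{m+L}2,L)$ by

$$v(u^\dagger)=\frac{v_*}2-\frac1{4h}.$$

Then $u^\dagger>\lambda_*$. A pause with mean near $\lambda_*$ is stable, whereas a pause with mean near $u^\dagger$ amplifies $M$ and no other interior weight.

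**Lemma 3.3** *There are $q\in(0,1)$, $\chi>0$ and $B$, depending only on $d$ and $h$, with the following property. Consider a pause with $\Lambda\in\mathcal L_d^h$ and $I_0\le\chi$, whose initial mean $a_0$ is within $\chi$ of $\lambda_*$ or of $u^\dagger$. Then Lemma 2.2 holds with the constant $B$. Moreover:*

(a) *If $|a_0-\lambda_*|\le\chi$, then $I_j\le q^{2j}I_0$ and $S_j\le BI_0$ for all $j$.*

(b) *If $|a_0-u^\dagger|\le\chi$, then $v_*/v(a_0)-1\ge1/q$. For every $j$ with $S_j\le\chi$,*

$$M_{j+1}\ge q^{-2}M_j,\qquad S_{j+1}\le B(I_0+M_{j+1}).$$

*Proof* We have $w_d\ge(a_0-m)/(L-m)-I_0$, and similarly for $w_1$. For small $\chi$, Lemma 2.2 therefore applies with uniform constants.

At $u=\lambda_*$, all the interior numbers $|1-v_i/v(u)|$ are less than $1$. At $u=u^\dagger$, this number exceeds $1$ if $v_i=v_*$. It is less than $1$ for the other interior indices, because for them $0<v_i\le v_*-1/h<2v(u^\dagger)$. These strict inequalities are uniform on $\mathcal L^h_d$.

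By Lemma 2.2(c), there are $q<1$ and $\chi'>0$ such that the corresponding multipliers $\pi_{ij}$ are at most $q$, respectively at least $1/q$, provided $a_0$ is within $\chi'$ of the point in question and $S_j\le\chi'$. We may also assume that $v_*/v(a_0)-1\ge 1/q$ for $|a_0-u^\dagger|\le\chi'$. Put $\chi=(1-q^2)\chi'$. Part (a) follows by induction on $j$. For (b), sum the geometrically decreasing weights forwards from time $0$, and sum $M$ backwards from time $j+1$. □

The next lemma is the main step. It tunes the step-size to an unknown eigenvalue with arbitrary precision. It is essential that the sets $\mathcal K$ do not depend on that precision.

**Lemma 3.4** *Each $\mathcal L_d^h$ with $d\ge3$ is a finite union of compact sets $\mathcal K$, on each of which the index of $\lambda_*$ can be fixed, with the following property. For all $\eta,\xi,\delta>0$ there is a random word of amplitude at most $\delta$ such that, for every $\Lambda\in\mathcal K$ and every $w$ with $\min_iw_i\ge\eta$, the following event has probability at least $\frac12$: for all $j\ge0$, after this word and $2j$ further zeros,*

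$$w_*\le\xi^{2j}. \tag{9}$$

*Proof* **Step 1: the sets $\mathcal K$.** Let $q,\chi,B$ be as in Lemma 3.3. We first choose $\tau\in(0,\chi/4]$, depending only on $d$ and $h$, such that every pause with $|a_0-u^\dagger|\le2\tau$ and $I_0\le\tau$ satisfies

$$S_j>\chi\quad\Longrightarrow\quad a_l<u^\dagger-2\tau\quad\text{for all }l>j. \tag{10}$$

This is possible because (6) and Lemma 2.2(a) give

$$v(a_l)\ge V_l\ge V_0+\chi/B\ge v(u^\dagger)+\chi/B-O(\tau),$$

whereas $v(u)\le v(u^\dagger)+O(\tau)$ for all $u\ge u^\dagger-2\tau$.

Fix a spectrum in $\mathcal L_d^h$, and let $r=u^\dagger/\lambda_*>1$ for that spectrum. By the separation of the $v_i$, the index of $\lambda_*$ remains maximizing at nearby spectra of $\mathcal L^h_d$. Hence there are a compact relative neighbourhood $\mathcal K$ and numbers $1<\gamma_-<\gamma_+$ such that, on $\mathcal K$,

$$\lambda_*\in U:=[\gamma_-m,\gamma_+m],\qquad |u-\lambda_*|\le\tau\ \text{ and }\ |ru-u^\dagger|\le\tau\quad\text{for all }u\in U. \tag{11}$$

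Finitely many such neighbourhoods cover $\mathcal L_d^h$. Fix one of them, and fix $\eta,\xi,\delta$. Every choice below is uniform in $\Lambda\in\mathcal K$.

**Step 2: an ideal search.** For $u\in U$ put

$$p_1(u)=\Big|1-\frac{v_*}{v(u)}\Big|,\qquad p_2(u)=\frac{v_*}{v(ru)}-1\ge\frac1q .$$

These functions are uniformly bounded and Lipschitz, and $p_1(\lambda_*)=0$.

Choose $\Theta\ge1$ with $q^\Theta\le\xi/2$. Then choose a grid $\gamma_+=\gamma_1>\dots>\gamma_K=\gamma_-$ so fine that for every $\Lambda\in\mathcal K$ some $k$ satisfies

$$p_1(\gamma_km)\,p_2(\gamma_km)^{\Theta+1}<1. \tag{12}$$

Let $t_1,\dots,t_K$ be independent, with $t_k$ uniform on $[\Theta+1-k/K,\ \Theta+1-(k-1)/K]$. Thus $t_1\ge\dots\ge t_K\ge\Theta$.

Put $u_1=\gamma_1m$. Say that trial $k$ *passes* if $p_1(u_k)p_2(u_k)^{t_k}<1$, and that it *fails* otherwise. For $k<K$, set $u_{k+1}=u_k$ after a pass and $u_{k+1}=\gamma_{k+1}m$ after a failure.

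Since the $t_k$ decrease, a pass is followed only by passes. By (12), some trial passes. So trial $K$ passes, and

$$p_1(u_K)\le q^{\Theta}\le\xi/2. \tag{13}$$

Put $\varepsilon=1/(10(K+1))$ and $\omega=\varepsilon\log(1/q)/(2K)$. Given the earlier trials, with probability at least $1-\varepsilon$,

$$p_1(u_k)p_2(u_k)^{t_k}\notin(e^{-\omega},e^{\omega}). \tag{14}$$

**Step 3: the word.** Let $0<E\le\tau$ and $u\in U$. By Lemmas 2.2(c) and 3.3, there is $B_1$, independent of $E$, such that the multipliers $\pi_{ij}$ with $v_i=v_*$ have the following two properties.

- They are within $B_1E$ of $p_1(u)$ if $|a_0-u|\le2E$ and $I_0\le E$.
- They are within $B_1E$ of $p_2(u)$ if $|a_0-ru|\le E$ and $S_j\le E$.

Write $p_l^\pm=p_l(u)\pm B_1E$. Fix $E$ so small that $B_1E\le\xi/2$, that $p_2^->1$, and that for all $u\in U$ and $t\in[\Theta,\Theta+1]$,

$$p_1p_2^t\le e^{-\omega}\ \Rightarrow\ p_1^+(p_2^+)^t\le e^{-\omega/2},\qquad p_1p_2^t\ge e^{\omega}\ \Rightarrow\ p_1^-(p_2^-)^t\ge e^{\omega/2}. \tag{15}$$

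Put $\zeta=E/(4rK)$. Choose $c>0$ such that $2c$ is a lower bound for the extreme weights at even times, both in the pauses of Lemma 3.3 and in pauses that start with $w_1,w_d\ge\eta$. Apply Lemma 3.2 with these $c,\zeta,\delta$ to obtain words for the following maps:

$$\begin{aligned}
\mathbf d_1&:\ u\mapsto\gamma_1m,\\
\mathbf d_k&:\ u\mapsto\big[\gamma_k[u/(r\gamma_k)]\big]=\max\{u/r,\gamma_km\}\quad(2\le k\le K),\\
\mathbf d_\pm&:\ u\mapsto[r^{\pm1}u].
\end{aligned}$$

The first map is obtained by using a very small factor followed by the factor $\gamma_1$. Let $\iota_0,B_0$ serve for all these words. Choose $\iota\le\iota_0$ so small that $B_0\iota\le E$ and $B^2B_0\iota\le\zeta$.

The word begins with $2j_0$ zeros, where $j_0$ is uniform on $\{1,\dots,n_0\}$. It continues with $K$ trials and ends with $\mathbf d_-$. Trial $k$ consists of

$$\mathbf d_k,\qquad 2n_k\text{ zeros},\qquad \mathbf d_+,\qquad 2\lfloor t_kn_k\rfloor\text{ zeros}.$$

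We add a small noise, as in Lemma 2.3, to the initial pause and to the second pause of each trial. The integers $n_k$, the noise levels and certain numbers $\eta_k>0$ are chosen successively below.

Call the state after trial $k$ *correct* if $I\le\iota$, $w_1,w_d\ge c$, and

$$\begin{cases}|a-ru_k|\le4rk\zeta&\text{if trial }k\text{ passes},\\ a\le r\gamma_Km\ \text{ and }\ w_*\ge\eta_k&\text{if trial }k\text{ fails}.\end{cases} \tag{16}$$

After the initial pause, which we count as $k=0$, condition (16) is replaced by $w_*\ge\eta_0$.

By Lemma 2.2(a), only $O(1/\iota)$ indices of the unperturbed initial pause have $I_j>\iota/2$. Choose $n_0$ large, then the noise small, then $\eta_0$ small. The state for $k=0$ is then correct with probability at least $1-2\varepsilon$.

**Step 4: one trial.** Condition on the past, and suppose that the state before trial $k$ is correct. We show that the next state is correct with probability at least $1-5\varepsilon$. Write $n=n_k$, $t=t_k$ and $u=u_k$. All limits as $n\to\infty$ are uniform.

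Since the grid decreases, (16) shows that after $\mathbf d_k$,

$$|a-u|\le(4k-3)\zeta,\qquad I\le B_0\iota .$$

By Lemmas 3.3(a) and 2.2(b), the first pause moves $a$ by at most $\zeta$ and leaves $I\le q^{2n}$. So the conclusions of Lemma 3.2 apply to $\mathbf d_+$ when $n$ is large. At the start of the second pause we therefore have

$$|a_0-ru|\le(4k-1)r\zeta\le E,\qquad I_0\le B_0q^{2n},\qquad M_0\le B_0(p_1^+)^{2n}. \tag{17}$$

If trial $k$ fails, then no earlier trial has passed, so the trial began with $w_*\ge\eta_{k-1}$. The words $\mathbf d_k$ and $\mathbf d_+$ are safe. Hence there is $\eta'>0$, independent of $n$, such that outside an event of probability at most $2\varepsilon$ a failing trial also satisfies

$$M_0\ge w_*^{(0)}\ge\eta'\max\{p_1^-,0\}^{2n}. \tag{18}$$

Consider the second pause, at first without noise. Its initial state is independent of $t$. Only $O(1/\iota)$ indices have $I_j>\iota/2$, and $\lfloor tn\rfloor$ takes each value with probability at most $K/n$. For large $n$, the pause therefore ends with $I\le\iota/2$ outside an event of probability at most $\varepsilon$.

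Discard also the event that (14) is false. Continue the pause indefinitely, and let $j_1\le\infty$ be the first index with $S_{j_1}>E$. For large $n$ we have $j_1\ge1$. By Step 3 and Lemma 3.3(b), every finite $j\le j_1$ satisfies

$$M_0(p_2^-)^{2j}\le M_j\le M_0(p_2^+)^{2j},\qquad S_j\le B(I_0+M_j). \tag{19}$$

*Case 1.* Suppose that the trial passes. By (15), (17) and (19), $M_j\le B_0e^{-\omega n}$ for $j\le\min\{j_1,tn\}$. On this range $S_j\to0$ uniformly as $n\to\infty$. For large $n$ it follows that $j_1>tn$, and that the pause moves $a$ by at most $\zeta/2$.

*Case 2.* Suppose that the trial fails. By (15), (18) and (19),

$$1\ge M_j\ge\eta'e^{\omega n}(p_2^-)^{2(j-tn)}\qquad(j\le j_1).$$

Since $p_2^-$ is bounded and exceeds $1$, the index $j_1$ is finite and $tn-j_1\to\infty$. By (19), $M_{j_1}\ge E/B-I_0\ge E/(2B)$ for large $n$.

From then on, $M_j$ grows by at least the factor $q^{-2}$ as long as $S_j\le\chi$. So $S_j>\chi$ after a number of further double steps that is bounded independently of $n$. For large $n$ this happens before time $\lfloor tn\rfloor$. By (10) and (11), the pause ends with

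$$a<u^\dagger-2\tau\le r\gamma_Km-\tau .$$

Fix $n_k$ large enough for all of the above. The second pause now has finitely many possible lengths. By Lemma 2.3, its noise can be chosen so small that the final values of $a$, $I$ and the extreme weights change by at most $\zeta/2$, $\iota/2$ and $c$, respectively.

In Case 2, (15) bounds $p_1^-$ below by a positive constant. So (18) and safety give $\eta_k>0$ such that the final $w_*$ is at least $\eta_k$, outside one more event of probability at most $\varepsilon$. The new state is thus correct with probability at least $1-5\varepsilon$.

**Step 5: conclusion.** The state after trial $K$ is correct with probability at least $1-5(K+1)\varepsilon=\frac12$. Trial $K$ passes, so after $\mathbf d_-$ we have $|a-u_K|\le2E$ and $I\le E$. In every subsequent double step with zero letters, the multiplier $\pi$ of $w_*$ is at most $p_1(u_K)+B_1E\le\xi$, by (13). This proves (9). □

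A word of length $\ell$ is called *$\delta$-small* if its amplitude is at most $\delta$ and at most $\delta\ell$ of its letters are nonzero. A compact set $\mathcal K\subset\mathcal L_d$ is called *fast* if, for all $\rho,\delta>0$ and all sufficiently large $\ell$, there is a $\delta$-small random word $\mathbf e$ of length $\ell$ with

$$\mathbb P\big(\|T_{\mathbf e}y\|\le e^{-\rho\ell}\|y\|\big)\ge\tfrac12\qquad\text{for all }\Lambda\in\mathcal K,\ y\in\mathbb R^d. \tag{20}$$

**Lemma 3.5** *For every $d$, the set $\mathcal L_d$ is a countable union of fast sets.*

*Proof* For $d=1$ we have $T_0=0$. Let $d\ge2$, and assume the claim for $d-1$. Then $\mathcal L_d$ is a countable union of compact sets $\mathcal K$ with two properties:

- for each $i$, deleting $\lambda_i$ maps $\mathcal K$ into a fast set;
- if $d\ge3$, then $\mathcal K$ lies in one of the sets of Lemma 3.4.

We show that such a set is fast. Fix $\rho,\delta>0$. Say that a word *gains* $\Gamma$ if it multiplies the norm by at most $e^{-\Gamma}$. By (3), a gain is never lost later.

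For each $i$, take a $\delta$-small random word that gains $(\rho+1)\ell'$ with probability at least $\frac12$ on vectors with $y_i=0$. The length $\ell'$ can be taken common to all $i$. The maps $T_e$ are uniformly Lipschitz. Hence there is $\eta>0$ such that the $i$th word gains $\rho\ell'$ with probability at least $\frac12$ whenever $w_i\le\eta$.

Call $y$ *thin* if $y=0$ or $\min_iw_i\le\eta$. Let $\mathbf c$ be one of the $d$ words, chosen uniformly at random. From a thin vector, $\mathbf c$ gains $\rho\ell'$ with probability at least $c=1/(2d)$.

Next we choose a word $\mathbf s$ of amplitude at most $\delta$ for vectors that are not thin. Let $B_2\ge1$ bound all the factors $|1-\lambda_i/\beta|$ on $\mathcal K$.

- If $d\ge3$, take the word of Lemma 3.4 with $\xi=e^{-\rho}/(2B_2)$.
- If $d=2$, apply Lemma 3.2 with a factor so large that $\psi\equiv L$. Choose the accuracy so that the output has $V\le m^2e^{-2\rho}$.

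Let $n$ be a large multiple of $4$, put $N=n\ell'$, and let $R$ be uniform on $\{0,\dots,n-1\}$. Form the word

$$R\text{ copies of }\mathbf c,\qquad\mathbf s,\qquad 2N\text{ zeros},\qquad n\text{ copies of }\mathbf c, \tag{21}$$

and pad it with zeros to length $5N$. For large $n$ it is $\delta$-small. We claim that, from any vector, it gains $c\rho N/8$ with probability at least $\frac18$.

Generate $n$ copies of $\mathbf c$ before drawing $R$, and let $y^0,\dots,y^{n-1}$ be their starting vectors. With probability at most $\frac14$, the vector $y^R$ is thin and has fewer than $n/4$ thin predecessors. Apply Lemma 2.4, with $Z$ indicating a thin starting vector and $X$ indicating a gain of $\rho\ell'$. For large $n$ its conclusion fails with probability at most $\frac14$.

Thus, with probability at least $\frac12$, either the first $R$ copies already gain $c\rho N/8$, or $y^R$ is not thin. We consider the second alternative.

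*Case 1.* Suppose that $d=2$. The variance is constant during the pause. By (4), each zero multiplies $\langle Hy,y\rangle$ by at most $e^{-2\rho}$. For large $n$ the pause gains $\rho N$.

*Case 2.* Suppose that $d\ge3$. With conditional probability at least $\frac12$, the pause ends with $w_*\le\xi^{2N}$. Until the last $n$ copies of $\mathbf c$ have gained $\rho N$, the coordinate $y_*$ belonging to $\lambda_*$ then satisfies

$$\frac{|y_*|}{\|y\|}=O\big((\xi B_2e^{\rho})^N\big)=O(2^{-N}).$$

So, for large $n$, either these copies gain $\rho N$, or all of them start from thin vectors. By Lemma 2.4, with conditional probability at least $\frac12$ they gain $c\rho N/8$. This proves the claim.

Finally, given a large $\ell$, repeat the padded word (21) $\lfloor\ell/(5N)\rfloor$ times and pad to length $\ell$. By Lemma 2.4 with $Z_j=1$, the result gains $c_d\rho\ell$ with probability at least $\frac12$, where $c_d>0$ depends only on $d$. Since $\rho$ was arbitrary, $\mathcal K$ is fast. □

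We can now prove the main theorem.

**Theorem 3.6** *Let $\delta_0\in(0,1]$. There is a random sequence $\{\sigma_n\}\subset[2-\delta_0,2+\delta_0]$ with the following properties.*

(i) *For every realization, $\sigma_n\to2$ and the set $\{n:\sigma_n\ne2\}$ has density zero.*

(ii) *Let $F$ satisfy Assumption A on a Euclidean space of any finite dimension, and let $x_1$ be any point of that space. Then Algorithm 3.1, with either rule, satisfies*

$$\lim_{n\to\infty}\|x_n-x^*\|^{1/n}=0\qquad\text{with probability one}.$$

*Proof* **The sequence.** By Lemma 3.5, there are fast sets $\mathcal K_1,\mathcal K_2,\dots$ covering $\bigcup_d\mathcal L_d$. For $k\ge1$ and $i\le k$, take a word $\mathbf e_{i,k}$ satisfying (20) on $\mathcal K_i$ with $\rho=k$ and $\delta=\delta_0/(4k)$. Its length $\ell_k$ can be taken independent of $i$.

Let $\mathbf e_k$ equal $\mathbf e_{i,k}$ with probability $2^{-i}$ for $i\le k$, and let it consist of $\ell_k$ zeros otherwise. Let $\mathbf e_0$ be a single zero, with $\ell_0=1$.

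For $b\ge1$, let $k_b$ be the largest $k$ with $\max\{k,\ell_0,\dots,\ell_k\}\le b^{1/4}$, and put $l_b=\ell_{k_b}$. Then $k_b\to\infty$. Concatenate independent blocks, the $b$th distributed as $\mathbf e_{k_b}$, to obtain letters $e_1,e_2,\dots$. Put $\sigma_n=2/(1+e_n)$.

We have $|\sigma_n-2|\le4|e_n|$. Property (i) follows from the smallness of the blocks and from $l_b=o(b)$.

**Linear convergence.** Put $y_n=x_n-x^*$ and $\Phi_n=F(x_n)-F(x^*)$. For rule (P), strong convexity gives $\langle G_n,y_n\rangle\ge\Phi_n+\frac{m_0}2\|y_n\|^2$. Hence

$$\|y_{n+1}\|^2\le\|y_n\|^2-\mu_n\big(m_0\|y_n\|^2+(2-\sigma_n)\Phi_n\big).$$

Moreover, $\Phi_n\le\frac{L_0}2\|y_n\|^2$ and $\mu_n\ge\sigma_n/(2L_0)$. Once $|\sigma_n-2|\le m_0/L_0$, we obtain $\|y_{n+1}\|^2\le(1-\frac{m_0}{4L_0})\|y_n\|^2$.

For rule (E), let $t^*$ minimize $\phi(t)=F(x_n-tG_n)$. By (A1),

$$\phi(\mu_n)-\phi(t^*)\le\frac{L_0}{m_0}\Big(\frac{\sigma_n}2-1\Big)^2\big(\phi(0)-\phi(t^*)\big),\qquad \phi(0)-\phi(t^*)\ge\frac{m_0}{L_0}\Phi_n .$$

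So $\Phi_{n+1}\le(1-\frac{m_0}{2L_0})\Phi_n$ for large $n$. Under either rule there are therefore $B,c>0$ such that

$$\|y_{n+j}\|\le Be^{-cj}\|y_n\|\qquad\text{for all large }n\text{ and all }j\ge0. \tag{22}$$

**Comparison with the model.** Let $\widetilde T_e$ be the step of the chosen rule for the function $\frac12\langle Hy,y\rangle$, with $H$ from (A2). For rule (P) it is given by the formula for $T_e$, and we put $|y|=\|y\|$. For rule (E) it is $H^{-1/2}T_eH^{1/2}$, and we put $|y|=\|H^{1/2}y\|$.

The model iterates stay in the span of the components of $y$ in the eigenspaces of $H$. So (3) and (20) apply in the norm $|\cdot|$, with $\Lambda$ the list of distinct eigenvalues of $H$.

By (A2), $\Phi_n=\frac12\langle Hy_n,y_n\rangle+O(\|y_n\|^{2+\alpha})$. For rule (E), the relations $t^*\le1/m_0$ and $\phi'(t^*)=0$ give

$$\langle Hy_n-t^*H^2y_n,Hy_n\rangle=O(\|y_n\|^{2+\alpha}).$$

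In both cases $\mu_n$ differs from the model step-size by $O(\|y_n\|^\alpha)$. Thus

$$y_{n+1}=\widetilde T_{e_n}y_n+O(\|y_n\|^{1+\alpha}). \tag{23}$$

Let $Y_b$ be the error at the start of block $b$. Set $X_b=1$ if the model iteration, started at $Y_b$ and run through block $b$, ends with norm at most $e^{-k_bl_b}|Y_b|$. Otherwise set $X_b=0$.

By (3), (22), (23) and the Lipschitz continuity of the model steps, there is $B'$ such that, for large $b$,

$$|Y_{b+1}|\le\big(e^{-k_bl_bX_b}+(B')^{l_b}|Y_b|^\alpha\big)|Y_b|\le2e^{-k_bl_bX_b}|Y_b|. \tag{24}$$

The last inequality holds because $|Y_b|=O(e^{-cb})$, whereas $k_bl_b\le\sqrt b$.

**Superlinear convergence.** Choose $i$ with $\Lambda\in\mathcal K_i$. Block $b$ is independent of the earlier blocks. So, given those blocks, $X_b=1$ has probability at least $2^{-i-1}$ as soon as $k_b\ge i$.

Since $\sum_bl_b^2/b^2<\infty$, the strong law for martingale differences gives, almost surely,

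$$\sum_{j\le b}l_j\big(X_j-\mathbb E[X_j\mid\text{earlier blocks}]\big)=o(b).$$

Put $N_b=l_1+\dots+l_b\ge b$. Then $\liminf_b N_b^{-1}\sum_{j\le b}l_jX_j\ge2^{-i-1}$. As $k_j\to\infty$, it follows that $N_b^{-1}\sum_{j\le b}k_jl_jX_j\to\infty$.

By (24), $|Y_{b+1}|^{1/N_b}\to0$. Estimate (22) and $N_{b+1}/N_b\to1$ extend this to all iterates. □

From now on, $\{\sigma_n\}$ is the sequence of Theorem 3.6.

**Corollary 3.7** *Let $A:\mathrm H_1\to\mathrm H_2$ be a bounded linear operator such that $A^*A$ has finite spectrum, for instance an operator of finite rank. Let $Q=\{b\}$ with $b$ in the range of $A$. For each $x_1$, iteration (2) almost surely converges R-superlinearly to the solution of $Ax=b$ nearest to $x_1$.*

*Proof* Let $x^*$ be that solution. The vector $x_1-x^*$ is orthogonal to $\ker A$, so it is a finite sum of eigenvectors of $A^*A$ with positive eigenvalues. All errors and gradients lie in their span. On this span, $y\mapsto F(x^*+y)$ is a positive definite quadratic form, and Theorem 3.6 applies. □

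For the SEP, consider bifunctions of the Nash–Cournot form used in [18]:

$$f(x,y)=\langle U_1x+W_1y+c_1,\,y-x\rangle,\qquad g(x,y)=\langle U_2x+W_2y+c_2,\,y-x\rangle,$$

where $U_1,U_2$ are linear and $W_1,W_2$ are positive semidefinite.

**Corollary 3.8** *Let $\mathrm H_1,\mathrm H_2$ be finite-dimensional. Let $C,Q$ be affine subspaces with direction spaces $C_0,Q_0$, and let $f,g$ be as above. Suppose that the solution set $\Omega$ of (1) is nonempty, and define $F$ by*

$$\begin{aligned}2F(x)={}&\operatorname{dist}^2(x,C)+\|P_{C_0}((U_1+W_1)x+c_1)\|^2\\&+\operatorname{dist}^2(Ax,Q)+\|P_{Q_0}((U_2+W_2)Ax+c_2)\|^2 ,\end{aligned}$$

*where $P$ denotes the metric projection. For each $x_1$, Algorithm 3.1 with $\mu_n=\sigma_nF(x_n)/\|\nabla F(x_n)\|^2$ almost surely converges R-superlinearly to $P_\Omega(x_1)$.*

*Proof* We have

$$f(x,y)=\langle(U_1+W_1)x+c_1,y-x\rangle+\langle W_1(y-x),y-x\rangle .$$

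So a point $x\in C$ satisfies $f(x,\cdot)\ge0$ on $C$ exactly when $(U_1+W_1)x+c_1\perp C_0$. The same argument applies to $g$. Thus $\Omega=\{F=0\}$. Since $F(x)=\frac12\|\tilde Ax-\tilde b\|^2$ for a matrix $\tilde A$ and a vector $\tilde b$, Corollary 3.7 applies. □

*Remark 1*

(1) The exceptional event in Theorem 3.6 may depend on $F$ and $x_1$. By Fubini's theorem, almost every realization of $\{\sigma_n\}$ is a deterministic sequence that gives R-superlinear convergence, in all dimensions, for Lebesgue almost every positive definite quadratic and starting point. We do not claim that one realization works for all of them.

(2) The parameters lie on both sides of $2$. They belong to the range $(0,4)$ of [12], but not to the range $(0,2)$ of [18].

(3) Unlike the random relaxations of [17], the $\sigma_n$ are strongly dependent. Unlike the step-sizes of [3, 7, 19], the $\mu_n$ use no earlier iterate or gradient.

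(4) Rule (P) needs $\min F$, which is $0$ in both corollaries. Rule (E) needs no constant of the problem.

## 4 Examples

The words built above are far too long for a meaningful numerical test. We give instead three exact comparisons, which show that the relaxation, the adaptivity and some restriction on the spectrum are all needed.

The last two use a standard consequence of the Remez inequality [4, Sect. 5.1]. If $p$ is a polynomial of degree at most $n$ and $D$ is a subset of positive measure of a compact interval $J$, then

$$\max_J|p|\le(4|J|/|D|)^n\sup_D|p|. \tag{25}$$

**Example 4.1** (No relaxation) Let $F$ be a positive definite quadratic and $\sigma_n\equiv2$. Suppose that $x_1-x^*$ is nonzero and is not an eigenvector, so that the initial variance $V_0$ is positive. By (4) and (5), each step of the model multiplies $\langle Hy,y\rangle$ by at least $V_0/L^2$. Convergence is therefore not R-superlinear, as is known from [1]. The sequence of Theorem 3.6 differs from this one by vanishing amounts on a set of density zero.

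**Example 4.2** (No adaptivity) Let $A^*A=\operatorname{diag}(\lambda,1)$ with $0<\lambda<1$, so that $\|A\|=1$ is known. Consider a gradient method whose step-sizes and inertial coefficients may be random but do not depend on $\lambda$. After $n$ steps, the first coordinate of the error has been multiplied by $p_n(\lambda)$, where $\deg p_n\le n$ and $p_n(0)=1$.

Suppose that, for some realization, $|p_n|^{1/n}\to0$ on a set of positive measure. By Egorov's theorem the convergence is uniform on some such set $D$. Then (25) with $J=[0,1]$ contradicts $p_n(0)=1$.

By Fubini's theorem, for almost every $\lambda$ the probability of R-superlinear convergence is zero, provided the first coordinate of the initial error is nonzero.

**Example 4.3** (Continuous spectrum) Let $A$ be multiplication by $\sqrt\lambda$ on $L^2[1,2]$, and let the initial error be the constant function $1$. For any step-sizes, the error after $n$ steps is a polynomial $p_n$ with $\deg p_n\le n$ and $p_n(0)=1$.

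We have $|p_n|\le\sqrt2\|p_n\|_{L^2}$ on a set of measure at least $\frac12$. By (25) with $J=[0,2]$, it follows that $\|p_n\|_{L^2}\ge16^{-n}/\sqrt2$. Hence Corollary 3.7 does not extend to all invertible operators.

## 5 Conclusion

One problem-independent random relaxation makes both the self-adaptive step-size and the exact line search almost surely R-superlinear on finite-dimensional problems satisfying Assumption A. For the self-adaptive step-size, the same holds on consistent linear equations of finite rank and on solvable finite-dimensional affine split equilibrium problems. Predetermined step-sizes cannot achieve this, even with inertia and with $\|A\|$ known. Adaptivity can therefore change the order of convergence.

The proof gives no bound on when the superlinear regime begins, and it does not treat general convex constraints. It also leaves open whether a deterministic sequence can work for every starting point, and whether the parameters can be kept below $2$.
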